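# Adaptive Consensus of Unstable Linear Agents from Gaussian Initial States: A Growth Law and a Graph-Independent Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge-based adaptive protocol of Li, Ren, Liu and Fu brings stabilizable linear agents to consensus on any connected undirected graph without global information. This paper studies what that costs when the agents have an instability exponent $a>0$. For independent Gaussian initial states with a common mean, the combined mean-square size of the disagreement and the weights at each time is bounded through a static network design problem. Under one additional matrix inequality on the design, the bound is sharp on every graph, up to an initial term and a factor quadratic in time. On a large $d$-dimensional torus of side $\ell$ with equal initial weights, the mean weights then grow like $e^{4at/(d+4)}$, and the root-mean-square disagreement peaks at order $\ell^2$. The law leads to a modified protocol, which uses a common clock and an exchange of controller states. For every stabilizable agent and the same kind of initial states, it achieves exponential mean-square consensus with a rate and a prefactor that do not depend on the graph. Its final weights are within a constant factor of the centralized optimum in Euclidean norm, apart from an initial term.

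## I. Introduction

Consensus protocols are meant for networks that no single agent can survey. For unstable agents, however, a fixed coupling weight must be at least of order $1/\lambda_2$, where $\lambda_2$ is the algebraic connectivity. Fixed local designs therefore fail on large, poorly connected graphs [2]. Building on the edge-based law of [3], Li, Ren, Liu and Fu [1] let each edge learn its own weight. Adaptive designs have since been developed for output feedback [4], directed graphs [5], bounded disturbances [6] and stochastic agents [7].

These results concern the limit $t\to\infty$ on a given graph, and their estimates deteriorate with its size. They leave open how large the disagreement becomes while the weights are being learned, and how long the learning takes. They also leave open whether a protocol that needs no global information can have a performance that is independent of global quantities.

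This paper addresses these questions for exponentially unstable agents on connected undirected graphs. The results are as follows.

1. From almost every initial state and weight vector, the final weights of [1] have the norm of an optimal centralized design, up to graph-independent factors and an initial term (Theorem 1).
2. For independent Gaussian initial states, the transient is bounded through a design problem in which each unstabilized mode pays an exponentially growing penalty. Under an additional condition, the bound is sharp up to an initial term and a factor quadratic in time. On large tori with equal initial weights it is then sharp up to constants (Theorems 2 and 3). The condition can be met, for example, if the agent has only one eigenvalue in the closed right half-plane.
3. For every stabilizable agent and such initial states, a dynamic protocol with an exponentially increasing adaptation rate obeys one exponential mean-square bound on all graphs. Its weights stop at the scale of the centralized optimum, apart from an initial term (Theorem 4).

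The main tool is an identity comparing two solutions of the closed loop. It bounds the sensitivity to initial data by a quantity that depends on neither the graph nor the size of the weights.

To my knowledge, the second and third results have no earlier counterpart for adaptive protocols. The scaling laws in [2], [8] concern fixed linear feedback. Prescribed-time protocols [9] have a graph-independent settling time but use unbounded gains. Funnel coupling [10] bounds each edge error, which leaves a factor of the diameter in the global error.

Section II treats the final weights and Section III the transient. Section IV presents the new protocol, and Section V extends it to Lipschitz agents under a symmetry assumption. Examples and conclusions are given in Sections VI and VII.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, $\mathbf 1$ the all-ones vector and $\mathbb E$ the expectation. Inequalities between symmetric matrices are in the semidefinite order. For a stacked vector $x=(x_1,\dots,x_N)$, write $\bar x=N^{-1}\sum_i x_i$ and $\tilde x_i=x_i-\bar x$. The sum $\sum_{ij}$ counts each edge once. For a vector $w$ of edge weights, $L(w)$ is the weighted Laplacian and $\lambda_2(w)$ is its second smallest eigenvalue.

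## II. Final Weights for Agents with General Linear Dynamics

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\tag{1}$$
on a simple, connected, undirected graph $\mathcal G$. The pair $(A,B)$ is stabilizable, and the largest real part $a$ of an eigenvalue of $A$ is positive. With a common adaptation rate $\kappa>0$, the protocol of [1] is
$$u_i=F\sum_{j\sim i}c_{ij}(x_i-x_j),\qquad \dot c_{ij}=\kappa|F(x_i-x_j)|^2.\tag{2}$$
Here $c_{ij}(0)=c_{ji}(0)\ge0$, $F=-B^TP^{-1}$, and $P>0$ satisfies
$$AP+PA^T-2BB^T<0.\tag{3}$$
Fix also a number $\alpha$, necessarily at least $a$, such that
$$AP+PA^T\le2\alpha P.\tag{4}$$

We work in the coordinates $P^{-1/2}x_i$, and all norms and covariances refer to them. Thus $P=I$, and for some $\delta>0$,
$$A+A^T-2BB^T\le-2\delta I,\qquad A+A^T\le2\alpha I.$$
The closed loop is
$$\dot x_i=Ax_i-B\sum_{j\sim i}c_{ij}y_{ij},\qquad \dot c_{ij}=\kappa|y_{ij}|^2,\qquad y_{ij}=B^T(x_i-x_j).\tag{5}$$
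The pair $(\tilde x,c)$ satisfies the same equations. The first lemma is the Lyapunov computation of [1], with a separate reference weight on each edge.

**Lemma 1.** For any constant vector $w$, the function $V_w=|\tilde x|^2+|c-w|^2/\kappa$ satisfies
$$\dot V_w=\tilde x^T\big(I\otimes(A+A^T)-2L(w)\otimes BB^T\big)\tilde x.\tag{6}$$

*Proof.* The coupling contributes $-2\sum_{ij}c_{ij}|y_{ij}|^2$, and the adaptation contributes $2\sum_{ij}(c_{ij}-w_{ij})|y_{ij}|^2$. ∎

In particular $\dot V_0\le2\alpha V_0$, so solutions exist for all $t\ge0$.

A designer who knows the graph could compute
$$W=\min\{|w|:\ w\ge0,\ \lambda_2(w)\ge1\},$$
which is a convex problem of the type studied in [11]. Let $\theta$ be the least $\mu\ge0$ for which $A-\mu BB^T$ has no eigenvalue with positive real part. Then $0<\theta\le1$. Constant nonnegative weights that give consensus with the gain $F$ must have $\lambda_2\ge\theta$, and hence norm at least $\theta W$.

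**Theorem 1.** Put $M^2=\kappa|\tilde x(0)|^2+|c(0)|^2$. Every solution of (5) with $c(0)\ge0$ satisfies
$$|c(\infty)|\le2W+M,\qquad 2\delta\kappa\int_0^\infty|\tilde x|^2dt\le W^2+M^2.$$
For Lebesgue-almost every $(x(0),c(0))$ with $c(0)\ge0$,
$$|c(\infty)|\ge\theta W,\qquad 2\alpha\kappa\int_0^\infty|\tilde x|^2dt\ge\theta^2W^2-M^2.$$

*Proof.* Let $w$ attain $W$. By (6), $\dot V_w\le-2\delta|\tilde x|^2$. Since $c(0)$ and $w$ are nonnegative, $\kappa V_w(0)\le W^2+M^2$. This gives both upper bounds. The weights are monotone and therefore converge, and $\tilde x\to0$ by Barbalat's lemma.

Consider an equilibrium $(0,c^*)$ with $c^*\ge0$ and $\lambda_2(c^*)<\theta$. Its Jacobian has the diagonal block $A-\lambda_2(c^*)BB^T$, and so has an eigenvalue with positive real part. By the center-stable manifold theorem [12, Theorem III.7], the equilibrium has a neighborhood such that the points whose forward orbits remain in it lie on a submanifold of positive codimension.

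Countably many such neighborhoods cover all these equilibria. The time-one map is a local diffeomorphism, so its preimages of null sets are null. Hence almost every solution has $\lambda_2(c(\infty))\ge\theta$, which gives $|c(\infty)|\ge\theta W$. Integrating $\dot V_0\le2\alpha|\tilde x|^2$ gives the last inequality. ∎

**Remark 1.** The null-set argument is standard; see, e.g., [13]. If $\mathcal G$ is vertex-transitive of degree $\Delta$, then
$$\frac1{2\lambda_2(\mathbf 1)^2}\le\frac{W^2}N\le\frac{\Delta}{2\lambda_2(\mathbf 1)^2}.$$
Uniform weights give the upper bound. For the lower bound, average a minimizer over the automorphisms. Its largest weight is at least $1/\lambda_2(\mathbf 1)$ and occurs on at least $N/2$ edges. Thus, on such families with bounded degree and $M^2=O(N)$, the generic cost per agent stays bounded exactly for expanders.

## III. A Growth Law for the Transient

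We next compare two solutions with each other.

**Lemma 2.** Any two solutions $(x,c)$ and $(x',c')$ of (5) satisfy
$$\frac d{dt}\Big(|x-x'|^2+\frac{|c-c'|^2}{2\kappa}\Big)=\sum_i(x_i-x_i')^T(A+A^T)(x_i-x_i')-\sum_{ij}(c_{ij}+c'_{ij})|y_{ij}-y'_{ij}|^2.$$
Consequently, for fixed $c(0)\ge0$, the map $x(0)\mapsto(x(t),c(t)/\sqrt{2\kappa})$ is globally Lipschitz with constant $e^{\alpha t}$.

*Proof.* Each edge contributes
$$-2(y-y')^T(cy-c'y')+(c-c')(|y|^2-|y'|^2).$$
Substituting $2(cy-c'y')=(c+c')(y-y')+(c-c')(y+y')$ leaves $-(c+c')|y-y'|^2$. Gronwall's inequality gives the last assertion. ∎

This is the monotonicity of saddle-point flows [14], applied to the convex-concave function $\frac12\sum_{ij}c_{ij}|y_{ij}|^2$. We combine it with two classical inequalities. The first is the Gaussian Poincaré inequality, and the second follows from Gaussian integration by parts and Cauchy–Schwarz [15], [16].

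**Lemma 3.** Let $X$ be a Gaussian vector, and let $f$ be a real function with Lipschitz constant $\Lambda$.

(a) If $\operatorname{Cov}X\le\sigma^2I$, then $\operatorname{Var}f(X)\le\sigma^2\Lambda^2$.

(b) If $\operatorname{Cov}X\ge\sigma^2I$, $f$ is $C^1$ and $|\psi|=1$, then $\mathbb Ef(X)^2\ge\sigma^2\big(\mathbb E\,\partial_\psi f(X)\big)^2$.

For $w\ge0$, let $k(w)$ be the number of eigenvalues of $L(w)$ on $\mathbf 1^\perp$ that are smaller than one. It is nonincreasing in $w$. Define
$$\Phi_{\mathcal G}(s)=\inf_{w\ge0}\big\{|w|^2+s\,k(w)\big\}.\tag{7}$$
This is the centralized design problem in which a mode may be left unstabilized at the price $s$. It equals $W^2$ for $s\ge W^2$. Finally, put
$$s(t)=\kappa\sigma^2e^{2\alpha t},\qquad J(t)=\mathbb E\big[\kappa|\tilde x(t)|^2+|c(t)|^2\big].$$

**Theorem 2.** Let $\mathcal G$ be any connected undirected graph. Let $c(0)\ge0$ be deterministic, and let the $x_i(0)$ be independent Gaussian vectors with a common mean.

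(a) If their covariances are at most $\sigma^2I$, then for all $t\ge0$,
$$J(t)\le2J(0)+4n\,\Phi_{\mathcal G}(s(t)).\tag{8}$$

(b) If their covariances are at least $\sigma^2I$ and (4) holds with $\alpha=a$, then for all $t\ge0$,
$$J(t)\ge\frac{\Phi_{\mathcal G}(s(t))}{4\|B\|^4(t+2/a)^2}.\tag{9}$$

*Proof.* (a) The map $\tilde x(0)\mapsto\tilde x(t)$ is odd, and $\tilde x(0)$ is a centered Gaussian vector. Hence $\mathbb E\tilde x(t)=0$. Lemmas 2 and 3(a) then give, for every deterministic unit vector $\psi$,
$$\mathbb E(\psi^T\tilde x(t))^2\le\sigma^2e^{2\alpha t}.\tag{10}$$

Fix $w\ge0$, and expand $\tilde x$ in an orthonormal eigenbasis of $L(w)$ on $\mathbf 1^\perp$. Modes with eigenvalue at least one contribute nonpositively to (6). By (10), each other mode contributes at most $2\alpha n\sigma^2e^{2\alpha t}$ in expectation. Integration yields
$$\kappa\,\mathbb EV_w(t)\le J(0)+|w|^2+n\,s(t)k(w).$$
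Since $J(t)\le2\kappa\,\mathbb EV_w(t)+2|w|^2$, taking the infimum over $w$ proves (8).

(b) Define the deterministic weights
$$h_{ij}(t)=2\|B\|^2\,\mathbb E\Big[\int_0^tc_{ij}(\tau)\,d\tau+\frac2a\,c_{ij}(t)\Big].\tag{11}$$
We first show that
$$\kappa\,\mathbb E|\tilde x(t)|^2\ge\tfrac14\,s(t)\,k(h(t)).\tag{12}$$

Let $p$ be an eigenvector of $A$ with eigenvalue $a+\mathrm i\omega$. The matrix $S=A+A^T-2aI$ is negative semidefinite and $p^*Sp=0$, so $Sp=0$. After a suitable scaling of $p$, the real vector $q(\tau)=\operatorname{Re}(e^{\mathrm i\omega\tau}p)$ therefore satisfies
$$\dot q=(A-aI)q=-(A-aI)^T q,\qquad |q|\equiv1.$$

Fix $t$, and let $\phi\perp\mathbf 1$ be a unit eigenvector of $L(h(t))$ with eigenvalue smaller than one. Differentiate the solution $(x(\tau),c(\tau))$ with respect to $x(0)$ in the direction $\phi\otimes q(0)$, and multiply by $e^{-a\tau}$. Call the result $(\xi,\eta)$, and put $\zeta_{ij}=B^T(\xi_i-\xi_j)$. Then
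$$\dot\xi_i=(A-aI)\xi_i-B\sum_{j\sim i}(c_{ij}\zeta_{ij}+\eta_{ij}y_{ij}),\qquad \dot\eta_{ij}=-a\eta_{ij}+2\kappa\,y_{ij}^T\zeta_{ij}.$$
The mixed terms cancel in the derivative of $|\xi|^2+|\eta|^2/(2\kappa)$, whose initial value is one. Because $S\le0$, we obtain
$$\int_0^t\sum_{ij}\Big(2c_{ij}|\zeta_{ij}|^2+\frac a\kappa\eta_{ij}^2\Big)d\tau\le1.\tag{13}$$

The response $\rho(\tau)=(\phi\otimes q(\tau))^T\xi(\tau)$ satisfies $\rho(0)=1$ and
$$\dot\rho=-\sum_{ij}(\phi_i-\phi_j)\,q^TB\,(c_{ij}\zeta_{ij}+\eta_{ij}y_{ij}).$$
By Cauchy–Schwarz and (13),
$$|1-\rho(t)|^2\le\|B\|^2\sum_{ij}(\phi_i-\phi_j)^2\int_0^t\Big(\frac{c_{ij}}2+\frac\kappa a|y_{ij}|^2\Big)d\tau.$$
Since $\kappa\int_0^t|y_{ij}|^2d\tau\le c_{ij}(t)$, the expectation of the right side is at most $\frac14\phi^TL(h(t))\phi\le\frac14$. Thus $\mathbb E\rho(t)\ge\frac12$.

Apply Lemma 3(b) to $f=(\phi\otimes q(t))^T\tilde x(t)$, which is a smooth Lipschitz function of $x(0)$. Its derivative in the chosen direction is $e^{at}\rho(t)$. Hence $\mathbb Ef^2\ge\sigma^2e^{2at}/4$. Summing over $k(h(t))$ orthonormal choices of $\phi$ proves (12).

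It follows that
$$\Phi_{\mathcal G}(s(t))\le|h(t)|^2+4\kappa\,\mathbb E|\tilde x(t)|^2.$$
Monotonicity of the weights gives $|h(t)|^2\le4\|B\|^4(t+2/a)^2\,\mathbb E|c(t)|^2$. Also $\|B\|^2>a$ by (3), so the coefficient here exceeds $4$. This proves (9). ∎

**Remark 2.** The condition $\alpha=a$ is a restriction, and the following is sufficient for it. Write $A=\operatorname{diag}(A_u,A_s)$ with $A_s$ Hurwitz. Suppose that the corresponding block $B_u$ of $B$ has full row rank, and that the eigenvalues of real part $a$ are semisimple. Choose $P_u,P_s>0$ with
$$A_uP_u+P_uA_u^T\le2aP_u,\qquad A_sP_s+P_sA_s^T=-I.$$
Since $\operatorname{diag}(0,I)+2BB^T>0$, the matrix $P=\operatorname{diag}(\epsilon P_u,P_s)$ satisfies (3) for small $\epsilon>0$. It also satisfies (4) with $\alpha=a$. This covers every stabilizable agent whose only eigenvalue in the closed right half-plane is simple and positive.

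The next lemma bounds (7) on all graphs at once. Its eigenvalue count is an elementary form of the estimates in [17].

**Lemma 4.** Every connected graph satisfies $\Phi_{\mathcal G}(s)\le17Ns^{4/5}$ for all $s>0$.

*Proof.* For $s\le1$, take $w=0$. Otherwise put $m=\lceil s^{1/5}\rceil$ and choose a rooted spanning tree. Let $w=m^2$ on the tree and $w=0$ elsewhere.

While at least $m$ vertices remain, mark a deepest vertex whose remaining subtree has at least $m$ vertices, and delete that subtree. Finally mark the root. At most $N/m+1$ vertices are marked. Removing them from the original tree leaves components with fewer than $m$ vertices each.

Let $\phi$ vanish at the marked vertices. Each vertex of a component is joined to a marked vertex by at most $m$ tree edges that meet this component. No tree edge meets two components. Cauchy–Schwarz therefore gives
$$|\phi|^2\le m^2\sum_{ij\in\text{tree}}(\phi_i-\phi_j)^2=\phi^TL(w)\phi.$$
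By the min-max principle, at most $N/m+1$ eigenvalues of $L(w)$ are smaller than one, including the zero eigenvalue. Hence $k(w)\le N/m$, and
$$\Phi_{\mathcal G}(s)\le N(m^4+s/m)\le17Ns^{4/5}.\qquad∎$$

On lattices, the factor quadratic in time can be removed, and the weights and the disagreement can be determined separately.

**Theorem 3.** Let $\mathcal G$ be the torus $(\mathbf Z/\ell\mathbf Z)^d$, let $c(0)=c_0\mathbf 1$ with $c_0\ge0$, and let (4) hold with $\alpha=a$. Let the $x_i(0)$ be i.i.d. Gaussian with covariance $\sigma^2\Sigma>0$. Put
$$g(t)=\big(\kappa\sigma^2e^{2at}\big)^{2/(d+4)},\qquad \hat g(t)=\min\{g(t),\ell^2\}.$$
There is a constant $C$, depending only on $A,B,P,\Sigma,d$, and there are $t_0,\ell_0$, depending also on $\kappa,\sigma,c_0$, such that for $\ell\ge\ell_0$ and $t\ge t_0$:

(a) $C^{-1}\hat g(t)\le\mathbb Ec_{ij}(t)\le(\mathbb Ec_{ij}(t)^2)^{1/2}\le C\hat g(t)$ on every edge;

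(b) $C^{-1}g(t)^2\le\kappa\,\mathbb E|\tilde x_i(t)|^2\le Cg(t)^2$ whenever $g(t)\le\ell^2/C$;

(c) $C^{-1}\ell^4\le\sup_{\tau\ge0}\kappa\,\mathbb E|\tilde x_i(\tau)|^2\le C\ell^4$.

*Proof.* The constants $C_1,C_2,\dots$ below are at least one and depend only on the same data as $C$. Theorem 2 applies with $\sigma^2$ multiplied by the extreme eigenvalues of $\Sigma$, which affects only these constants. By symmetry, expectations are the same on all edges and at all vertices.

The eigenvalues of $L(\mathbf 1)$ are $4\sum_{j=1}^d\sin^2(\pi p_j/\ell)$, for integer vectors $p\in(-\ell/2,\ell/2]^d$. Each lies between $16|p|^2/\ell^2$ and $4\pi^2|p|^2/\ell^2$. Thus $k(\ell^2\mathbf 1)=0$, and counting lattice points gives
$$k(H\mathbf 1)\le C_1NH^{-d/2}\quad(H>0),\qquad k(H\mathbf 1)\ge C_1^{-1}NH^{-d/2}\quad(1\le H\le\ell^2/50).\tag{14}$$

Note that $s=g^{2+d/2}$. Taking $w=\hat g\mathbf 1$ in (7) and using (8), we get
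$$J(t)/N\le C_0^2+C_2\hat g(t)^2\qquad(t\ge0),\tag{15}$$
where $C_0$ may depend on $\kappa,\sigma,c_0$ but not on $\ell$. For large $t_0$ and $\ell_0$, this proves all the upper bounds.

Write $\mathbb Ec(t)=m(t)\mathbf 1$ and $h(t)=H(t)\mathbf 1$, and put $\beta=4a/(d+4)$, the growth exponent of $g$. Split the integral in (11) at $t-\tau$. Apply (15) to the first part and monotonicity to the second. For $0\le\tau\le t$, this gives
$$H(t)\le C_3\big[C_0t+e^{-\beta\tau}g(t)+(1+\tau)m(t)\big].\tag{16}$$
With $\tau=0$ and $t_0$ large, we obtain $H(t)\le C_4g(t)$ and $g(t)\ge1$. If $C_4g(t)\le\ell^2/50$, then (12) and (14) yield the lower bound in (b). Choosing $t$ with $C_4g(t)=\ell^2/50$ proves the lower bound in (c).

It remains to bound $m$ from below. Suppose that $g(t)\le\ell^2$, and let $0<\epsilon\le1/50$. If $\epsilon g(t)\ge1$ and $H(t)\le\epsilon g(t)$, then (12) and (14) give
$$J(t)/N\ge C_5^{-1}\epsilon^{-d/2}g(t)^2.$$
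Fix $\epsilon$ so small that $C_5^{-1}\epsilon^{-d/2}>C_2+1$. The last display then contradicts (15) once $g(t)\ge C_0$. Hence $H(t)>\epsilon g(t)$ for $t\ge t_0$, after $t_0$ is enlarged.

Choose $\tau$ with $C_3e^{-\beta\tau}\le\epsilon/3$. Enlarge $t_0$ again so that $t_0\ge\tau$ and $C_3C_0t\le\epsilon g(t)/3$ for $t\ge t_0$. Then (16) gives
$$m(t)\ge\frac{\epsilon\,g(t)}{3C_3(1+\tau)}.$$
Finally, take $\ell_0^2\ge g(t_0)$. Monotonicity of $m$ extends the bound in (a) to the times when $g(t)>\ell^2$. ∎

**Remark 3.** The weights reach their final order at time $\frac{d+4}{2a}\log\ell+O(1)$. Reducing $\sigma$ delays this time. It does not reduce the order of the peak on large tori, because $C$ does not depend on $\sigma$. Moreover, Lemmas 2 and 3(a) bound the relative standard deviation of $|c(t)|$ by $O((g/\ell^2)^{d/4})$ when $t\ge t_0$ and $g\le\ell^2$. Well before saturation, the law therefore describes typical realizations as well as averages.

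## IV. Adaptive Consensus at a Graph-Independent Rate

By Theorem 2(a) and Lemma 4, the root-mean-square disagreement grows at most like $e^{4\alpha t/5}$ on every graph. We now use the saving of one fifth in this exponent to obtain decay.

For any stabilizable $(A,B)$, choose $K$ such that $A+BK$ is Hurwitz. Choose $\alpha$ and state coordinates such that $A+A^T\le2\alpha I$. Every $\alpha>a$ is possible, since (3) is no longer required. The value $\alpha=a$ is possible when the eigenvalues of real part $a$ are semisimple. For $b\ge0$ and $r>\alpha+b$, consider
$$\begin{aligned}
u_i&=Kv_i,\qquad z_i=x_i-v_i,\\
\dot v_i&=(A+BK)v_i+r\sum_{j\sim i}c_{ij}(z_i-z_j),\\
\dot c_{ij}&=\kappa r\,e^{2bt}|z_i-z_j|^2,
\end{aligned}\tag{17}$$
with $v(0)=0$ and $c(0)=0$. Each agent uses relative states, its neighbors' controller states and the time $t$. No parameter depends on the graph. The compensator follows [18], and exponentially weighted adaptation was used for single systems in [19].

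**Theorem 4.** Let the $x_i(0)$ be independent Gaussian vectors with a common mean and covariances at most $\sigma^2I$.

(a) Suppose that $b>4\alpha$. Let $0<\nu\le(b-4\alpha)/5$ be such that $A+BK+\nu I$ is Hurwitz. There is a constant $C$, independent of $N$ and $\mathcal G$, such that on every connected undirected graph,
$$\frac1N\sum_{i=1}^N\mathbb E\big(|x_i(t)-\bar x(t)|^2+|u_i(t)|^2\big)\le Ce^{-2\nu t}\qquad(t\ge0).\tag{18}$$
On every solution the weights converge, and $|c(\infty)|\le2W+\sqrt\kappa\,|\tilde x(0)|$.

(b) Suppose that $\alpha=a$, $b\le4a$, and the initial states are i.i.d. with positive definite covariance. There is a constant $C>0$ such that, for each sufficiently large $t$, all sufficiently long rings satisfy
$$\mathbb E|\tilde z_i(t)|^2\ge C^{-1}e^{2(4a-b)t/5}.$$

*Proof.* Equations (1) and (17) give
$$\dot z_i=Az_i-r\sum_{j\sim i}c_{ij}(z_i-z_j).\tag{19}$$
Hence $(e^{bt}z,c)$ solves (5) for the pair $(A+bI,\sqrt r\,I)$. This pair satisfies (3) with $P=I$, and (4) with $\alpha+b$ in place of $\alpha$. Theorem 1 gives the assertion about the weights.

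Theorem 2(a) and Lemma 4 give
$$\frac\kappa N\,e^{2bt}\,\mathbb E|\tilde z(t)|^2\le2n\kappa\sigma^2+68n(\kappa\sigma^2)^{4/5}e^{8(\alpha+b)t/5}.$$
Therefore, with $C'$ independent of the graph,
$$N^{-1}\,\mathbb E|\tilde z(t)|^2\le C'e^{-2(b-4\alpha)t/5}.\tag{20}$$

Put $\varepsilon_i=x_i-\bar z$. Since $\dot{\bar z}=A\bar z$,
$$\dot\varepsilon_i=(A+BK)\varepsilon_i-BK\tilde z_i,\qquad \varepsilon(0)=\tilde x(0).$$
Variation of constants, Minkowski's inequality and (20) bound $(\mathbb E|\varepsilon(t)|^2/N)^{1/2}$ by a graph-independent multiple of $e^{-\nu t}$. Now (18) follows from $|\tilde x|\le|\varepsilon|$ and $u_i=K(\varepsilon_i-\tilde z_i)$.

Part (b) is Theorem 3(b), applied to $e^{bt}z$ with $d=1$ and exponent $a+b$. ∎

**Remark 4.** When $\alpha=a$, inequality (20) and part (b) show that $b=4a$ is the exact threshold for graph-independent decay of $\tilde z$. If $(A,B)$ is controllable, any rate $\nu$ can be assigned.

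**Remark 5.** Constant nonnegative weights synchronize (19) only if $r\lambda_2(c)>a$, so their norm exceeds $aW/r$. Apart from the initial term, the bound on the learned weights is thus within a factor $2r/a$ of the best that a designer knowing the graph could do. This factor can be any number above $10$.

## V. Extensions

Consider the Lipschitz agents of [1],
$$\dot x_i=Ax_i+Df(x_i)+Bu_i,\qquad |f(x)-f(x')|\le\gamma|x-x'|.$$
Assume that there are $K$ and $Q>0$ with
$$(A+BK)Q+Q(A+BK)^T+\gamma^2DD^T+Q^2<0.\tag{21}$$
This is the condition of [1, Theorem 2] with the identity as scaling matrix. Choose $\alpha>\|A\|+\gamma\|D\|$, $b>4\alpha$ and $r>\alpha+b$. Keep the adaptive law in (17), with $c(0)=0$, and use
$$u_i=K(x_i-z_i),\qquad \dot z_i=Az_i+Df(z_i)-r\sum_{j\sim i}c_{ij}(z_i-z_j),\qquad z_i(0)=x_i(0).$$
Each agent now also needs $f$ and its own state.

**Theorem 5.** Let (21) hold, and let the initial states be i.i.d. Gaussian. Suppose either that $\mathcal G$ is vertex-transitive, or that $f$ is odd and the initial mean is zero. Then (18) holds with graph-independent constants $C,\nu>0$, and $|c(\infty)|\le2W+\sqrt\kappa\,|\tilde x(0)|$.

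*Proof.* The uncoupled vector field of $e^{bt}z_i$ is
$$\Psi(t,p)=(A+bI)p+e^{bt}Df(e^{-bt}p),$$
which is $(\alpha+b)$-Lipschitz in $p$. For any $p_1,\dots,p_N$,
$$\sum_i\tilde p_i^T\Psi(t,p_i)=\sum_i\tilde p_i^T\big(\Psi(t,p_i)-\Psi(t,\bar p)\big)\le(\alpha+b)|\tilde p|^2.$$
Lemmas 1 and 2 therefore hold as upper bounds, with $2(\alpha+b)I$ in place of $A+A^T$ and $\sqrt r\,I$ in place of $B$. Either symmetry assumption gives $\mathbb E\tilde z(t)=0$. These are the only properties used to obtain the bound on the weights and (20).

The errors $\varepsilon_i=x_i-\bar z$ satisfy
$$\dot\varepsilon_i=(A+BK)\varepsilon_i+D\big(f(x_i)-f(\bar z)\big)+\chi_i,$$
where
$$\chi_i=-BK\tilde z_i+\frac1N\sum_jD\big(f(\bar z)-f(z_j)\big),\qquad |\chi|\le(\|BK\|+\gamma\|D\|)|\tilde z|.$$
Moreover,
$$2\varepsilon_i^TQ^{-1}D\big(f(x_i)-f(\bar z)\big)\le\gamma^2|D^TQ^{-1}\varepsilon_i|^2+|\varepsilon_i|^2.$$
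By (21), $U=\sum_i\varepsilon_i^TQ^{-1}\varepsilon_i$ thus satisfies $\dot U\le-\mu U+C''|\tilde z|^2$, with graph-independent $\mu,C''>0$. Taking expectations and using (20), we conclude as in Theorem 4. ∎

## VI. Examples

Consider linearized inverted pendulums, with
$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad P=\frac16\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.$$
Conditions (3) and (4) hold with $\alpha=a=1$, and $F=-[\,2\ \ 4\,]$. Take nondegenerate i.i.d. Gaussian initial states and zero initial weights.

Under (2) on a long ring, the mean weights grow like $e^{4t/5}$. The mean-square disagreement per agent reaches order $N^4/\kappa$ at time $\frac52\log N+O(1)$. Now use (17) in the original coordinates, with $b=9$, $r=11$ and $K=-[\,5\ \ 4\,]$. The same disagreement is then at most $Ce^{-2t}$, with one constant $C$ for all connected graphs.

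As a second example, join two complete graphs on $N/2$ vertices by a single edge. Give that edge the weight $N$, and give the weight $2$ to every other edge that meets it. Then $\lambda_2(w)\ge1$, so $W^2\le N^2+4N$. By Theorem 1, the weights learned from zero have norm $O(N)$ for bounded initial states. The uniform design $c_{ij}=1/\lambda_2(\mathbf 1)$ has norm at least of order $N^2$, because $\lambda_2(\mathbf 1)\le4/N$.

## VII. Conclusion

For independent Gaussian initial states with a common mean, the transient of the edge-based adaptive protocol has been bounded through the design problem (7). When $\alpha=a$, the bound is sharp on every connected undirected graph up to an initial term and a factor quadratic in time. The exponent $4/5$ in the worst case yields a dynamic protocol with a graph-independent mean-square convergence bound for all stabilizable agents.

The exact growth exponent of (2) is not determined here when (4) forces $\alpha>a$. The analysis is also free of noise. Persistent measurement noise would keep increasing the weights in (17), and a version that tolerates it remains to be found.
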